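# What Does XE-NDCG Boosting Converge To?

Claude

*Autonomous unpublished manuscript*

## Abstract

The XE-NDCG loss was proposed as a principled alternative to λMART, whose updates come from no known loss function. The algorithm that trains trees with XE-NDCG, however, first multiplies the gradient by three terms of a Neumann series for the inverse Hessian. We ask what this algorithm optimizes, and prove that it optimizes no loss at all. Nevertheless, its update is a monotone operator, with at least one tenth of the curvature of cross entropy for every list length. As a result, it has a unique fixed point whenever the loss has a minimizer. Boosting converges to this point at a linear rate, locally with Newton weights and globally with fixed weights. The excess cross entropy at the fixed point is at most 7/6 times that of the best ensemble, and can exceed 1.07 times it. Inverting the Hessian more accurately makes this guarantee worse: the worst-case factor is exactly 2 for the exact Newton direction, and it is infinite for every even number of terms.

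## 1 Introduction

Many ranking systems score documents with gradient boosted regression trees. At each round, a ranking objective gives the tree learner two numbers per document, which the learner treats as a gradient and a curvature. Nothing forces these numbers to be derivatives of a loss. In λMART [3] they are designed by hand, which has made that algorithm hard to analyze.

Bruch [2] addressed this difficulty with XE-NDCG, a convex variant of the ListNet loss [4] that bounds a transformation of NDCG. Its Hessian is not diagonal. The accompanying algorithm, XE-NDCG-MART, therefore approximates the Newton direction by three terms of a Neumann series. The algorithm is distributed with LightGBM [11].

If every document could be scored independently, this preconditioning would not move the fixed point. A tree, however, pools documents from many lists into one leaf, and each list has its own preconditioner, which depends on the current scores. Gradients that cancel in a leaf need no longer cancel. So what does the algorithm converge to, and how good is that limit?

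Our contributions are the following:

- We show that the update is not a gradient, and that no nonconstant loss is stationary at all of its fixed points.
- We prove that the update is nonetheless strongly monotone relative to cross entropy, with a constant independent of list length. This is our main result, and it fails for long truncations of the same series.
- We bound the worst-case price of preconditioning. It lies between 1.07 and 7/6 for three terms, is at most 2 for every odd number of terms, equals 2 for the exact Newton direction, and is infinite for every even number of terms.
- We deduce uniqueness of the fixed point and linear convergence of boosting.

Sections 2 and 3 cover earlier work and notation. Section 4 contains the analysis, Section 5 constructs the datasets behind our lower bounds, and Section 6 states what remains open.

## 2 Related Work

Theory for listwise cross entropy has concentrated on the loss, including its consistency [13] and its relation to NDCG [2]. Bruch [2] also proves that the Neumann series converges after a small perturbation of the softmax. We know of no analysis of the truncated update once it is pooled in leaves.

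Convergence rates are known for first-order boosting [7] and for Newton boosting [14]. Zozoulenko et al. [16] recently obtained global rates for second-order boosting of general convex losses. These results assume that trees are fitted to derivatives of the loss, and Theorem 1 shows that this assumption fails here. For natural-gradient boosting, it has been observed that a tree fitted to preconditioned gradients need not be a descent direction [17].

We will see that the update has the form of Hinton's contrastive divergence [8], with a Markov chain that Liu [12] used as a proposal for Gibbs sampling. Sutskever and Tieleman [15] showed that contrastive divergence for restricted Boltzmann machines is not a gradient. The convergence results of [6, 10] assume a well-specified model and a sufficiently long chain. Our setting has arbitrary labels and a three-step chain, and our bounds come from the structure of that particular chain.

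Our convergence proof uses the gain of the best tree as a Lyapunov function. This adapts the argument of Hofbauer and Sandholm [9] for best-response dynamics in stable games. The passage to continuous time is standard in the theory of differential inclusions [1].

## 3 Preliminaries

Distributions and gradients are row vectors, $e_i$ is a unit vector, and unmarked logarithms are natural.

**Loss.** A list has $m\ge2$ documents with scores $f$ and labels $y$. Its score and label distributions are
$$\rho_i=\frac{e^{f_i}}{\sum_j e^{f_j}},\qquad \phi_i=\frac{2^{y_i}-\gamma_i}{\sum_j(2^{y_j}-\gamma_j)},$$
where $\gamma\in[0,1]^m$ is held fixed. Our upper bounds allow any distribution $\phi$, so they also cover ListNet.

A training set $\Psi$ is a finite collection of lists, each with a weight $w>0$. Its excess cross entropy is
$$\mathcal L(f)=\sum_\Psi w\,\mathrm{KL}(\phi\|\rho),$$
which differs from the XE-NDCG risk by a constant. On one list, the gradient is $\rho-\phi$ and the Hessian $H$ satisfies $v^\top Hv=\mathrm{Var}_\rho(v)$. We identify score vectors that differ by a constant on each list.

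**Update.** Following [2], write $H=D(I-S)$, where
$$D=\mathrm{diag}\big(\rho_i(1-\rho_i)\big),\qquad S_{ii}=0,\qquad S_{ij}=\frac{\rho_j}{1-\rho_i}\quad(i\ne j).$$
The matrix $S$ is stochastic, and is reversible with respect to $\pi_i\propto D_{ii}$. The $n$-term approximation of the inverse Hessian is $(I+S+\dots+S^{n-1})D^{-1}$. Since $DS$ is symmetric, the resulting Newton direction has coordinates $(G_n)_i/D_{ii}$, where
$$G_n=(\rho-\phi)(I+S+\dots+S^{n-1}).\tag{1}$$

XE-NDCG-MART passes the numerator $G_3$ to the tree learner as a gradient, and the denominator as a curvature. We set the negligible softmax perturbation of [2] to zero, where (1) is well defined.

We define $G_\infty$ as the unique solution of $G(I-S)=\rho-\phi$ whose entries sum to zero, as those of every $G_n$ do. Then $G_\infty D^{-1}$ solves Newton's equation exactly. For a training set, $G_n(f)$ denotes the concatenation of the vectors $wG_n$.

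**Boosting.** Fix a finite family of tree structures, such as all stumps or all trees of a given depth. Let $\mathcal T$ be the set of score vectors produced by one such tree with arbitrary leaf values, and let $\mathcal F$ be its linear span. A round with learning rate $\eta$ and document weights $h_i>0$ performs
$$f\leftarrow f-\eta\delta,\qquad \delta\in\arg\max_{\delta\in\mathcal T}\Big[\langle G_n(f),\delta\rangle-\tfrac12\sum_i h_i\delta_i^2\Big].\tag{2}$$
*Newton weights* are $h_i=w\rho_i(1-\rho_i)$. *Fixed weights* do not change between rounds; $h_i=1$ gives least-squares trees [5].

**Definition 1.** Let $\mathcal F$ be a linear space of score vectors. A *fixed point* in the class $f^{(0)}+\mathcal F$ is a point $f^\circ$ of that class with $G_n(f^\circ)\perp\mathcal F$.

These are exactly the points at which (2) does not move, whatever the weights. The limit of any convergent run is a fixed point.

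## 4 Analysis of the Update

We begin with two descriptions of $G_n$. Throughout, $t_i=\rho_i/(1-\rho_i)$, and $S^\infty$ is the matrix whose rows all equal $\pi$.

**Proposition 1.** *For $1\le n\le\infty$, we have $G_n=\phi K_n-\phi$, where*
$$K_n=\mathrm{diag}(\rho)+\mathrm{diag}(1-\rho)\,S^n$$
*is a stochastic matrix with $\rho K_n=\rho$.*

*Proof.* We have $\rho-e_i=-(1-\rho_i)e_i(I-S)$. For $\phi=e_i$, the sum in (1) therefore telescopes to
$$G_n=(1-\rho_i)(e_iS^n-e_i)=e_iK_n-e_i.\tag{3}$$
For $n=\infty$, this vector satisfies the equations that define $G_\infty$. General $\phi$ follows because $G_n$ is affine in $\phi$. Taking $\phi=\rho$ gives $\rho K_n=\rho$. ∎

For the second description, consider functions $u$ with $\mathbb E_\rho u=0$, under the inner product $\langle u,u'\rangle_\rho=\mathbb E_\rho[uu']$. With products taken coordinatewise, define
$$Bu=tu-\mathbb E_\rho[tu].$$
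Direct calculation gives $(\rho u)S=-\rho\,Bu$. The operator $B$ is self-adjoint and positive, and its eigenvalues are at most 1 because $S$ is stochastic. With $u=\phi/\rho-1$,
$$G_n=-\rho\;\alpha_n(B)u,\qquad \alpha_n(\beta)=\frac{1-(-\beta)^n}{1+\beta},\qquad \alpha_\infty(\beta)=\frac1{1+\beta}.\tag{4}$$

### 4.1 Relationship to a Loss Function

**Theorem 1.** *For every $m\ge3$ and all $\phi$ outside a proper affine subset of the simplex, $f\mapsto G_3$ is not a gradient. Moreover, suppose a differentiable per-list loss has an empirical risk that is stationary at every fixed point of $G_3$, for all training sets and affine classes. Then that loss is constant in $f$.*

*Proof.* Let $m=3$. The eigenvalues of $S$ are 1 and those of $-B$, so $\mathrm{tr}\,B=1$ and $\det B=\det S=2t_1t_2t_3$. By the Cayley–Hamilton theorem, $B-B^2=(\det B)I$. Hence
$$G_3=(1-2t_1t_2t_3)(\rho-\phi).\tag{5}$$

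For $\phi=e_1$, the last factor is the nonvanishing gradient of $-\log\rho_1$. The product can be a gradient only if $t_1t_2t_3$ is constant on each level set of $\rho_1$. On the set $\rho_1=1/3$, it equals $1/8$ at the uniform distribution and tends to zero with $\rho_3$. Thus $G_3$ has a nonzero integral around some loop.

The integral remains nonzero if we add documents with sufficiently low scores. It is also affine in $\phi$. This proves the first assertion.

For the second, let $\ell$ be such a loss. Fix a reference list, its scores, and a direction $v_0$ along which its update has inner product 1. Let $c$ be the derivative of $\ell$ along $v_0$. Add any other list, with arbitrary scores and an arbitrary direction $v$. These scores form a fixed point on the line with direction $(v,-\langle G_3,v\rangle v_0)$. Stationarity gives $\langle\nabla\ell,v\rangle=c\langle G_3,v\rangle$. So $\nabla\ell=cG_3$ on every list, and the first assertion forces $c=0$. ∎

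### 4.2 Monotonicity

Gradients of convex functions are monotone. The three-term update keeps this property even though it is not a gradient.

**Theorem 2.** *For every list length and all $\phi$, $f$ and $v$,*
$$\frac{d}{d\epsilon}\Big|_{\epsilon=0}\langle G_3(f+\epsilon v),v\rangle\ \ge\ \frac1{10}\mathrm{Var}_\rho(v).$$

The proof writes the left-hand side, which we call $Q$, as a sum over pairs of documents. It then bounds each term below by a sum of squares.

*Proof.* Since $Q$ is affine in $\phi$, assume $\phi=e_i$. Shift $v$ so that $\mathbb E_\rho v=0$. Put $\sigma^2=\mathbb E_\rho v^2$ and $x_j=t_jv_j$. A dot denotes differentiation along $v$. For every vector $z$,
$$\dot\rho_j=\rho_jv_j,\qquad Sv=-x,\qquad (1-\rho_j)(\dot Sz)_j=\sum_{l\ne j}\rho_l(v_l+x_j)z_l.$$
Since $\sum_{l\ne j}\rho_l(v_l+x_j)=0$, we also have
$$W_j:=(1-\rho_j)(\dot Sv)_j=\sum_{l\ne j}\rho_l(v_l+x_j)^2=\sigma^2-t_jv_j^2.$$

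*Decomposition.* Differentiating (3) gives four terms:
$$Q=-\rho_iv_i(S^3v-v)_i+(1-\rho_i)\big(\dot SS^2v+S\dot SSv+S^2\dot Sv\big)_i.$$
The first two add up to $\rho_iv_i^2+\sum_{l\ne i}\rho_lv_l(S^2v)_l$. From
$$(S^2v)_l=-(Sx)_l=t_l(x_l-\mathbb E_\rho x)-\mathbb E_\rho x$$
we obtain $\mathbb E_\rho[v\,S^2v]=\mathrm{Var}_\rho(x)$. Expanding the last two terms as well, we find
$$Q=\mathrm{Var}_\rho(x)+t_iv_i\sum_{l\ne i}\rho_l(v_i+x_l)+\sum_{j\ne i}\sum_{l\ne j}t_jt_l\big[W_l-\rho_lv_l(v_l+x_j)\big].$$

For a pair $\{j,l\}$, we use the local notation
$$p=1-\rho_j,\qquad q=1-\rho_l,\qquad r=1-\rho_j-\rho_l,\qquad d=x_j-x_l,$$
$$O=\sum_{a\ne j,l}\rho_av_a^2,\qquad s=px_j+qx_l=-\sum_{a\ne j,l}\rho_av_a,\qquad U_{jl}=\sum_{a\ne j,l}\rho_a(v_a+x_j)^2.$$
Note that $r\le pq$, that $p+q\ge1$, and that $s^2\le rO$.

Because $\mathrm{Var}_\rho(x)=\sum_{j<l}t_jt_l\,pq\,d^2$, collecting terms gives $Q=\sum_{j<l}t_jt_l\Gamma_{\{j,l\}}$, where
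$$\Gamma_{\{j,l\}}=\begin{cases}pq\,d^2+2O-s(x_j+x_l),& i\notin\{j,l\},\\[2pt] pq\,d^2+W_i+rv_i(v_i+x_l),& j=i.\end{cases}$$
We show that in both cases
$$\Gamma_{\{j,l\}}\ge\tfrac14\big(pq\,d^2+U_{jl}+U_{lj}\big).\tag{6}$$

*Pairs without $i$.* Since $U_{jl}=O-2sx_j+rx_j^2$,
$$\Gamma_{\{j,l\}}=pq\,d^2+O+\tfrac12(U_{jl}+U_{lj})-\tfrac r2(x_j^2+x_l^2).$$
Inequality (6) follows from
$$r(x_j^2+x_l^2)\le(p+q)(px_j^2+qx_l^2)=s^2+pq\,d^2\le O+pq\,d^2.$$

*Pairs with $j=i$.* Let $z=v_l+x_i$. Then $W_i=U_{il}+\rho_lz^2$ and $x_l=\rho_l(z-d)$. Using $(z-d)^2\le4z^2+\frac43d^2$,
$$rv_i(v_i+x_l)\ge-\tfrac14rx_l^2\ge-\rho_lz^2-\tfrac13pq\,d^2.$$
Thus $\Gamma_{\{i,l\}}\ge U_{il}+\frac23pq\,d^2$. On the other hand, $U_{li}\le3U_{il}+\frac32rd^2$, so the right-hand side of (6) is at most $U_{il}+\frac58pq\,d^2$. This proves (6).

*Summation.* Fix $j$ and put $z_a=v_a+x_j$. With all indices different from $j$,
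$$\sum_l t_lU_{jl}\ge\sum_{l<a}\rho_l\rho_a(z_l^2+z_a^2)\ge\frac12\sum_{l<a}\rho_l\rho_a(z_l-z_a)^2=\frac12(1-\rho_j)W_j.$$
Let $\xi=\sqrt{\mathrm{Var}_\rho(x)}$. By Cauchy–Schwarz, $\sum_j\rho_jW_j=\sigma^2-\mathbb E_\rho[vx]\ge\sigma^2-\sigma\xi$. Summing (6) with weights $t_jt_l$ yields
$$Q\ge\frac{\xi^2}4+\frac{\sigma^2-\sigma\xi}8\ge\frac7{64}\sigma^2\ge\frac{\sigma^2}{10}.\qquad∎$$

A better approximation of the inverse Hessian does not preserve this property.

**Claim 1.** *For every sufficiently large odd $n$, the map $G_n$ is not monotone, already for $m=3$.*

The proof is in the appendix. For even $n$, (3) shows that $G_n$ vanishes identically when $m=2$, so no analogue of Theorem 2 holds there either.

### 4.3 Comparison with the Minimizer

**Definition 2.** Let $R_n$ be the smallest constant such that $\mathcal L(f^\circ)\le R_n\mathcal L(f)$ for every training set, every affine class, every fixed point $f^\circ$ of $G_n$, and every $f$ in the class.

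The plain gradient has $R_1=1$.

**Theorem 3.** *The following hold.*

1. $1.07<\log_2(6561/3125)\le R_3\le7/6$.
2. *$R_n\le2$ for every odd $n$, and $R_n\to2$ along odd $n$.*
3. $R_\infty=2$.
4. *$R_n=\infty$ for every even $n$.*

*All lower bounds hold for ensembles of stumps with binary features and labels in $\{0,1,2\}$.*

We prove the upper bounds here and the lower bounds in Section 5.2. Write $\nu=\phi K_n$. The work lies in showing that $\nu$ is close to $\rho$, even though $S$ can mix arbitrarily slowly.

**Claim 2.** *We have $(K_n)_{ij}\ge\rho_j/2$ for all $i,j$ whenever $n$ is odd or infinite. For $n=3$, we have $(K_3)_{ij}\ge2\rho_j/3$.*

The proof is in the appendix.

**Claim 3.** *For $n=3$, we have $\chi^2(\nu\|\rho)\le\frac12$ and $\mathrm{KL}(\nu\|\rho)\le\frac17\mathrm{KL}(\phi\|\rho)$.*

*Proof.* Let $u=\phi/\rho-1$ and $C=B-B^2$. By (4), $\nu/\rho-1=Cu$. Since $0\preceq C\preceq I/4$,
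$$\chi^2(\nu\|\rho)=\|Cu\|_\rho^2\le\tfrac14\langle u,Cu\rangle_\rho.$$

For $u_{ab}=(e_a-e_b)/\rho$ with $a\ne b$, we compute
$$\langle u_{ab},Bu_{ab}\rangle_\rho=2+t_a+t_b,\qquad \|Bu_{ab}\|_\rho^2=t_a+t_b+2t_at_b.$$
Hence $\langle u_{ab},Cu_{ab}\rangle_\rho\le2$. The function $u$ equals the total variation distance $\mathrm{TV}(\phi,\rho)$ times a convex combination of the $u_{ab}$. Convexity and Pinsker's inequality give
$$\chi^2(\nu\|\rho)\le\tfrac12\mathrm{TV}(\phi,\rho)^2\le\tfrac14\mathrm{KL}(\phi\|\rho).$$

Finally, the function
$$\frac{z\log z-z+1}{(z-1)^2}=\int_0^1\frac{1-s}{1+s(z-1)}\,ds$$
is decreasing, and its value at $z=2/3$ is $3-6\log\frac32<\frac47$. Claim 2 gives $\nu/\rho\ge2/3$, so $\mathrm{KL}(\nu\|\rho)\le\frac47\chi^2(\nu\|\rho)$. ∎

*Proof of the upper bounds in Theorem 3.* Suppose $n$ is odd or infinite. By Claim 2, $\nu=\frac12\rho+\frac12\phi K'$ for a stochastic matrix $K'$ that preserves $\rho$. Convexity and the data processing inequality give $\mathrm{KL}(\nu\|\rho)\le c\,\mathrm{KL}(\phi\|\rho)$ with $c=1/2$. For $n=3$, Claim 3 allows $c=1/7$.

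The remaining step is a routine identity for relative entropy. For scores $f'$ with distribution $\rho'$,
$$\langle\nu-\phi,f-f'\rangle=\mathrm{KL}(\phi\|\rho)-\mathrm{KL}(\nu\|\rho)-\mathrm{KL}(\phi\|\rho')+\mathrm{KL}(\nu\|\rho').$$
Dropping the last term and summing over lists gives
$$\langle G_n(f),f-f'\rangle\ge(1-c)\mathcal L(f)-\mathcal L(f').\tag{7}$$
The left-hand side vanishes at a fixed point. ∎

This carries the NDCG bound of [2] over from the loss to the algorithm. Suppose every list has a relevant document and weight $1/|\Psi|$, and let bars denote averages over lists. Theorem 1 of [2] bounds $-\log\big(\overline{\mathrm{NDCG}}+\overline{1/\mathrm{DCG}_{\rm ideal}}\big)$ by the mean cross entropy. At a fixed point of $G_3$, that quantity is therefore at most the mean entropy of $\phi$ plus $\frac76\inf\mathcal L$.

### 4.4 Convergence

**Theorem 4.** *Let $n=3$. Suppose $\mathcal L$ attains its minimum on the class, as it does whenever all $\gamma_i<1$. Then there is exactly one fixed point $f^\circ$, and the following hold however ties in (2) are broken.*

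1. *With Newton or fixed weights, there are $r,\eta_0,c,C>0$ such that every run with $\eta\le\eta_0$ and $\|f^{(0)}-f^\circ\|\le r$ satisfies*
$$\|f^{(k)}-f^\circ\|\le Ce^{-c\eta k}\|f^{(0)}-f^\circ\|.$$
2. *With fixed weights and any starting point, every run with sufficiently small $\eta$ converges to $f^\circ$ at a linear rate.*

*The constants may depend on the training set, the trees and the weights. In part 2 they may also depend on the starting point.*

*Proof.* Regard $\mathcal F$, modulo constants on lists, as a Euclidean space. Let $G$ be the vector field that $G_3$ induces on it. By Theorem 2, the Jacobian of $G$ has positive definite symmetric part, so $G$ has at most one zero.

If $f^*$ minimizes $\mathcal L$, its first-order condition gives $\mathcal L(f)-\mathcal L(f^*)=\sum_\Psi w\,\mathrm{KL}(\rho^*\|\rho)$. This tends to infinity with $\|f\|$. By (7), $G$ points outward on a large sphere, so it has a zero by Brouwer's theorem. Take this zero as the origin.

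*Continuous-time limits.* Define the gain of the best tree by
$$\Phi_h(g)=\max_{\delta\in\mathcal T}\Big[\langle g,\delta\rangle-\tfrac12\sum_ih_i\delta_i^2\Big].$$
This is a maximum of finitely many positive semidefinite quadratic forms. It is positive for $g\ne0$ because the trees span the space. Any maximizer $\delta$ is a subgradient at $g$, and $\|\delta\|=O(\|g\|)$ locally uniformly in $h$.

Consider runs with $\eta\to0$, interpolated linearly with round $k$ placed at time $k\eta$. Suppose they are bounded and uniformly Lipschitz on $[0,\tau]$. Suppose also that their fields converge locally uniformly to a smooth field $g$, and their weights converge uniformly to a constant $h$.

A subsequence then converges uniformly to a path $x(s)$, with weakly convergent derivatives. Integrating the subgradient inequality over arbitrary intervals and passing to the limit shows that $-\dot x\in\partial\Phi_h(g(x))$ almost everywhere. For $\kappa(s)=\Phi_h(g(x(s)))$ we obtain, almost everywhere,
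$$\langle g(x),\dot x\rangle=-2\kappa,\qquad \dot\kappa=-\langle\dot x,\nabla g(x)\,\dot x\rangle.\tag{8}$$
The first identity follows from homogeneity. The second holds because $s'\mapsto\kappa(s')+\langle\dot x(s),g(x(s'))\rangle$ is minimized at $s'=s$.

*Part 1.* Take $g(x)=\nabla G(0)x$, and let $h$ be the weights at the origin. Then $\kappa$ is comparable to $\|x\|^2$. The first identity in (8) gives $\|\dot x\|^2\ge c_1\kappa$, and the second then gives $\dot\kappa\le-c_2\kappa$. Choose $\tau$ so that every such path satisfies $\|x(\tau)\|\le\|x(0)\|/4$.

For small enough $r$ and $\eta_0$, every run starting within distance $r$ halves its norm in $\lceil\tau/\eta\rceil$ rounds. Otherwise, take counterexamples with $\eta\to0$ and $f^{(0)}\to0$, and divide each run by $\|f^{(0)}\|$. Near the origin, a round multiplies the norm by at most $1+O(\eta)$, so the rescaled runs are bounded and uniformly Lipschitz. Their fields converge to $g$ and their weights to $h$. A limit path has $\|x(0)\|=1$ and $\|x(\tau)\|\ge1/2$, a contradiction. Iterating the halving proves part 1.

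*Part 2.* It suffices to show that, for small $\eta$, every run enters the ball of radius $r$. Suppose not. Since $G$ is bounded and the weights are fixed, for every $\tau$ there is a limit path on $[0,\tau]$, with $g=G$, that avoids the open ball.

By monotonicity, $\langle G(x),x\rangle/\|x\|$ is positive and increases along rays. Hence $\kappa\ge\kappa_0$ on the path, for some $\kappa_0>0$ independent of $\tau$. By Cauchy–Schwarz, the $\chi^2$ bound in Claim 3, Theorem 2 and (8),
$$\frac{d\mathcal L}{ds}=-2\kappa+\sum_\Psi w\langle\rho-\nu,\dot x\rangle\le-2\kappa_0+c_3\sqrt{-\dot\kappa}.$$
Integration gives $0\le\mathcal L(f^{(0)})-2\kappa_0\tau+c_3\sqrt{\tau\kappa(0)}$, which is false for large $\tau$. ∎

## 5 Examples

In this section all features are binary, all trees are stumps, and all $\gamma_i=1$. Up to a constant, an ensemble is a linear function of the features.

### 5.1 A Reversed Ranking

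Take one feature, with coefficient $\theta$, and nine lists of unit weight. In each list, one document has the feature and one document is relevant. Four lists have three documents, and their featured document is the relevant one. Five lists have two documents, and their featured document is irrelevant.

At $\theta=0$, the derivative of $\mathcal L$ is $4(-\frac23)+5(\frac12)=-\frac16$. By (5), and because $G_3=\rho-\phi$ when $m=2$, the update is $4\cdot\frac34(-\frac23)+5(\frac12)=\frac12$. Both functions increase with $\theta$, so their zeros have opposite signs. The minimizer ranks the featured document first in every list, whereas the fixed point ranks it last.

### 5.2 Worst-Case Datasets

*Proof of the lower bounds in Theorem 3.* Consider a list with two groups of $a$ and $b$ documents. Let $\rho$ and $\phi$ be uniform within groups, with masses $p$ and $x>p$ on the first group. Then $\phi/\rho-1$ is an eigenvector of $B$ with eigenvalue
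$$\beta=p(1-p)\Big(\frac1{a-p}+\frac1{b-1+p}\Big).$$
By (4), $G_n$ has mass $z-x$ on the first group, where $z=x-\alpha_n(\beta)(x-p)$. Assume $\beta<1$, so that $p\le z<x$, and assume $p\le a/(a+b)$. Writing $\mathrm{kl}$ for binary relative entropy, we claim that
$$R_n\ge\frac{\mathrm{kl}(x,p)}{\mathrm{kl}(x,p)-\mathrm{kl}(z,p)}.\tag{9}$$

Use $N\ge2$ features, and give each the coefficient $\theta=\log\frac{pb}{(1-p)a}\le0$. For each feature, include one copy of the list above with weight $w$. Its first group has that feature alone, and its second group has none.

Add one further list of weight 1. It contains a relevant document with no features and $\lceil Ne^{-N\theta}\rceil$ irrelevant documents with all features. Its relevant document has probability $s\in[\frac1{N+2},\frac1{N+1}]$, and its eigenvalue satisfies $\beta'\le2s$. The update has mass $\alpha_n(\beta')(1-s)$ on its irrelevant documents. Choosing
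$$w=\frac{\alpha_n(\beta')(1-s)}{x-z}$$
makes $G_n$ orthogonal to every feature. We thus have a fixed point, with $\mathcal L\ge Nw\,\mathrm{kl}(x,p)$.

Now raise every coefficient by $\Delta=\log\frac{z(1-p)}{p(1-z)}\ge0$. The resulting ensemble has
$$\mathcal L\le Nw\,\mathrm{kl}(x,z)+\log(N+2)+N\Delta.$$
As $N\to\infty$, we have $w\to1/(x-z)$. The identity $\mathrm{kl}(x,z)+(x-z)\Delta=\mathrm{kl}(x,p)-\mathrm{kl}(z,p)$ proves (9).

For $n=3$, take labels $(2,1,1)$ with $a=1$, $b=2$ and $p=1/3$. Then $x=3/5$, $\beta=1/2$ and $z=2/5$. The right-hand side of (9) equals $\log_2(6561/3125)$.

For the remaining cases, take labels $(1,1,0)$ with $a=2$, $b=1$ and $x=1$. Here $\beta=2(1-p)/(2-p)$, which tends to 1 as $p\to0$. Moreover, $\mathrm{kl}(z,p)/\mathrm{kl}(1,p)=z+o(1)$.

- For even $n$, we have $z\to1$, so $R_n=\infty$.
- For $n=\infty$, we have $z\to1/2$, so $R_\infty\ge2$.
- For fixed $p$, we have $\alpha_n(\beta)\to\alpha_\infty(\beta)$. Letting $n\to\infty$ and then $p\to0$ gives $\liminf R_n\ge2$. ∎

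## 6 Conclusion

XE-NDCG-MART minimizes no loss function, but its three-term update is monotone. It has a single fixed point, whose excess cross entropy is within a factor of 7/6 of the best ensemble for every list length. The length of the truncation matters: two or four terms give no bounded factor, and the exact Newton direction gives a factor of 2.

Several questions remain. We have not determined $R_3$ exactly, nor the best constant in Theorem 2. Our convergence theorem assumes that the best tree in the family is found at each round, and with Newton weights it is only local. Finally, the experiments in [2] resample $\gamma$ at every round. Because $G_n$ is affine in $\phi$, our results on monotonicity and fixed points apply to the expected update, with $\mathbb E\phi$ in place of $\phi$. We have not analyzed the random trajectory.

## A Appendix

### A.1 Proof of Claim 1

Let $\phi=e_1$, $f=(0,0,-2\log n)$ and $f'=(-1,0,-\frac12\log n)$. We use (3). At both points, every transition into document 3 has probability $O(n^{-1/2})$. The third coordinate therefore contributes $o(1)$ to $\langle G_n(f)-G_n(f'),f-f'\rangle$.

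At $f$, the chain visits document 3 within $n$ steps with probability $O(1/n)$. Otherwise it alternates between documents 1 and 2. Since $n$ is odd, $G_n(f)_1\to-\frac12$.

At $f'$, the eigenvalues of $B$ have sum 1 and product $2t_1t_2t_3=\Theta(n^{-1/2})$. Their $n$-th powers tend to zero, so reversibility gives $(S^n)_{11}=\pi_1+o(1)\to\frac12$. Hence $G_n(f')_1\to-\frac{e}{2(1+e)}$.

The inner product tends to $-\frac1{2(1+e)}<0$. ∎

### A.2 Proof of Claim 2

The diagonal entries satisfy $(K_n)_{ii}\ge\rho_i$. For $i\ne j$, put
$$k^{(n)}_{ij}=(K_n)_{ij}/\rho_j,\qquad p=1-\rho_i,\qquad q=1-\rho_j,\qquad r=p+q-1.$$

*Three terms.* Summing over paths from $i$ to $j$ gives
$$k^{(3)}_{ij}=t_it_j+\sum_{a\ne i,j}t_a\sum_{b\ne a}t_b.$$
The inner sum is at least $(1-\rho_a)+(t_i+t_j+r-1)$, and the second bracket is nonnegative. The term indexed by $a$ is thus at least $\rho_a(t_i+t_j+r)$. Using $pq\le(1+r)^2/4$,
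$$k^{(3)}_{ij}\ge(t_i+r)(t_j+r)=(1-r)^2+\frac{r^2}{pq}\ge\Big(\frac{1+r^2}{1+r}\Big)^2\ge(2\sqrt2-2)^2>\frac23.$$

*Exact inverse.* Let $Z=1-\sum_l\rho_l^2$. Then $k^{(\infty)}_{ij}=pq/Z$. This is at least $1/2$, because
$$2pq-Z\ge2pq-1+\rho_i^2+\rho_j^2=r^2.$$

*Odd $n$.* By continuity and relabeling, assume $t_1>\dots>t_m$. The matrix $S+\mathrm{diag}(t)$ has rank one, with entries $(1+t_i)\rho_j$. The Sherman–Morrison formula for $(I-zS)^{-1}$ gives
$$\sum_{n\ge1}k^{(n)}_{ij}z^{n-1}=\frac{\prod_{l\ne i,j}(1+zt_l)}{P(z)},\qquad P(z)=\Big(1-\sum_l\frac{zt_l}{1+zt_l}\Big)\prod_l(1+zt_l).$$
If $E_a$ denotes the $a$-th elementary symmetric polynomial in $t$, then $P(z)=1-\sum_{a\ge2}(a-1)E_az^a$. So $1/P$ has nonnegative coefficients. It follows that $k^{(n)}_{ij}$ is smallest when the two largest factors are omitted from the numerator, that is, for $\{i,j\}=\{1,2\}$.

We have $P(1)=0$. The equation $\sum_lt_l/(t_l-\beta)=1$ has a root $\beta_a$ in each interval $(t_{a+1},t_a)$. Hence $P(z)=(1-z)\prod_{a=1}^{m-1}(1+z\beta_a)$. Partial fractions give
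$$k^{(n)}_{12}=c_0+\sum_{a=1}^{m-1}c_a(-\beta_a)^{n-1},$$
where
$$c_0=\frac{(1-\rho_1)(1-\rho_2)}Z,\qquad c_a=\frac{\beta_a\prod_{l\ge3}(\beta_a-t_l)}{(1+\beta_a)\prod_{b\ne a}(\beta_a-\beta_b)}.$$

For $a\ge2$, the numerator of $c_a$ has $a-2$ negative factors and its denominator has $a-1$. Thus $c_a<0$. Taking $n=1$ gives $\sum_{a\ge1}c_a=1-c_0$, which is nonnegative because $Z\ge1-\rho_1$. For odd $n$, we conclude that
$$k^{(n)}_{12}\ge c_0+\beta_1^{n-1}(1-c_0)\ge c_0=k^{(\infty)}_{12}\ge\tfrac12.\qquad∎$$
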